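# How Many Gaussian Copulas Does a Covariate-Dependent Mixture Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Jeong (2026) showed that Gaussian copulas with continuously varying correlations, and weak-Feller mixtures of them, can be approximated uniformly in $L^1$ by finite mixtures in which only the weights vary. Their theorems leave the number of components open. We determine this number. Let $m$ be the number of responses and $d=m(m-1)/2$. For every correlation curve, the least number of components giving error below $\epsilon$ equals the covering number of its range at radius $\sqrt\epsilon$ in the Thompson metric, up to a factor $C^d$ with $C$ independent of $m$, $\epsilon$, and the curve. The worst case over kernels is $\{\Theta(1)/\epsilon\}^{d/2}$, uniformly in $m$ and $\epsilon$, whereas the existing construction uses at least $(c\sqrt m/\epsilon)^d$ components. We also find the exact constant as $\epsilon\to0$ and then $m\to\infty$, in terms of the Jeffreys volume of the parameter set.

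## 1. Introduction

### 1.1 Background and Motivation

The dependence among several responses often changes with a covariate $t\in\mathcal T\subset\mathbb R$, such as age. One way to describe this is to fix correlation matrices $R_1,\dots,R_H$ and use the copula density

$$\sum_{h=1}^H\pi_h(t)\,c_G(\cdot\,;R_h),\tag{1}$$

where $c_G(\cdot\,;R)$ is the Gaussian copula density and the weights $\pi_h$ are continuous, nonnegative, and sum to one. Jeong and Jeong (2026) built a Bayesian regression model on this representation, with the probit stick-breaking weights of Rodríguez and Dunson (2011).

Let $\mathcal Q^m$ be the set of nonsingular $m\times m$ correlation matrices, and let $\mathcal Q^m(\lambda_0)$ consist of those with all eigenvalues at least $\lambda_0\in(0,1)$. A Markov kernel $K$ is weak-Feller if $t\mapsto\int f(R)K(t,dR)$ is continuous for every bounded continuous $f$. For such a kernel on $\mathcal Q^m(\lambda_0)$, Theorem 2 of Jeong and Jeong (2026) states that

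$$c_K(\cdot\,;t)=\int c_G(\cdot\,;R)\,K(t,dR)$$

is within $\epsilon$ in $L^1$, uniformly in $t$, of a mixture (1) with some finite $H$. Their Theorem 1 treats a continuous correlation curve, for which $K(t,\cdot)=\delta_{\tilde R(t)}$.

Neither theorem gives a value of $H$. Their proofs place the components on a Frobenius net with mesh of order $\epsilon$. For a nonconstant curve on an interval, this takes at least order $1/\epsilon$ components. For general kernels it takes at least $(c\sqrt m/\epsilon)^d$, where $d=m(m-1)/2$ and $c$ depends on $\lambda_0$. It is natural to ask how much of this cost is inherent in (1).

### 1.2 Contributions

We answer the question with three pairs of upper and lower bounds. Theorem 1 characterizes the number of components for every curve, and for the class of kernels supported on any compact set. Theorem 2 gives the worst case with constants free of the dimension. Theorem 3 identifies the asymptotically exact constant, even when the components must remain in $\mathcal Q^m(\lambda_0)$.

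Approximation rates for mixtures with varying weights go back to Jiang and Tanner (1999) and Norets (2010). Ma et al. (2024) found the optimal order for approximating a single univariate Gaussian location mixture. That order is logarithmic or smaller for compactly supported mixing laws, because the components can be fitted to one target. Here the same components must serve every $t$. Some restriction on the target is necessary, since Gaussian copula mixtures are not dense among copulas (Khaled and Kohn, 2017; Klötergens et al., 2026).

The closest general method is dual quantization (Pagès and Wilbertz, 2012, 2018). It rounds a parameter to a grid at random and without bias, so that the first-order error cancels. We borrow this idea, which explains the exponent $d/2$ in our upper bounds. Its usual Taylor estimate calls for Frobenius mesh of order $\sqrt\epsilon$, and hence at least $(cm/\epsilon)^{d/2}$ components. We show that mesh $\sqrt{m\epsilon}$ suffices. This is true even though two Gaussians at relative Frobenius distance of order one are already a constant apart in $L^1$ (Devroye et al., 2018). We also show that no choice of components and weights does better.

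The proofs use several other known devices. We carry out the rounding with absorbed Brownian motions, in the spirit of Lovett and Meka (2015) and Abbasi-Zadeh et al. (2020). The exact constant is modeled on the high-dimensional asymptotics of Zador (1982). Its proof uses the boundary construction of Dudley (1974) and Bronshtein and Ivanov (1975), and the connection between $\varepsilon$-nets and Danzer sets in Solomon and Weiss (2016).

Section 2 defines the quantities involved, Section 3 states the results, and Section 4 discusses their scope. Auxiliary lemmas and all proofs are in the supplement.

## 2. Approximation Framework

Throughout, $m\ge2$, $d=m(m-1)/2$, and $\Gamma\subset\mathcal Q^m$ is nonempty and compact. Let $H(\Gamma,\epsilon)$ be the least $H$ for which there are $R_1,\dots,R_H\in\mathcal Q^m$ with

$$\min_{w}\Big\|c_G(\cdot\,;R)-\sum_{h=1}^Hw_h\,c_G(\cdot\,;R_h)\Big\|_1<\epsilon\quad\text{for every }R\in\Gamma,\tag{2}$$

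where $w$ ranges over probability vectors. Let $H^\circ(\Gamma,\epsilon)\ge H(\Gamma,\epsilon)$ be the same quantity when the $R_h$ must lie in $\Gamma$. The covariate-dependent problem reduces to (2).

**Proposition 1.** *Suppose $R_1,\dots,R_H$ satisfy (2). For every weak-Feller kernel $K$ on $\mathcal Q^m$, there are continuous weights such that*

$$\sup_{t\in\mathcal T}\Big\|c_K(\cdot\,;t)-\sum_{h=1}^H\pi_h(t)c_G(\cdot\,;R_h)\Big\|_1<\epsilon+2\sup_{t\in\mathcal T}K(t,\mathcal Q^m\setminus\Gamma).$$

*Conversely, a mixture (1) that approximates a correlation curve with range $\Gamma$ to uniform error below $\epsilon$ has $H\ge H(\Gamma,\epsilon)$.*

Thus $H(\tilde R(\mathcal T),\epsilon)$ is exactly the number of components needed for a continuous curve on a compact $\mathcal T$. When $\mathcal T=[0,1]$, the compact convex set $\mathcal Q^m(\lambda_0)$ is the range of a space-filling curve. Hence $H(\mathcal Q^m(\lambda_0),\epsilon)$ is exactly the worst case over the kernels considered by Jeong and Jeong (2026).

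We measure the size of $\Gamma$ in the Thompson metric

$$\varrho(R,S)=\min\{r\ge0:e^{-r}S\preceq R\preceq e^rS\}.$$

Let $N(\Gamma,r)$ be the least number of closed $\varrho$-balls of radius $r$, centered in $\Gamma$, that cover $\Gamma$.

## 3. Optimal Approximation by Covariate-Dependent Mixtures

### 3.1 Characterization by Covering Numbers

The first theorem requires no regularity of $\Gamma$ and no relation between $m$ and $\epsilon$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge2$, $\lambda_0\in(0,1)$, $\epsilon\in(0,1]$, and compact $\Gamma\subset\mathcal Q^m(\lambda_0)$,*

$$\big(\lambda_0^{C\epsilon}/C\big)^d\,N(\Gamma,\sqrt\epsilon)\le H(\Gamma,\epsilon)\le C^d\,N(\Gamma,\sqrt\epsilon).$$

*The factor $\lambda_0^{C\epsilon}$ may be omitted when $\epsilon\le1/(Cm)$. The upper bound is achieved with components in $\mathcal Q^m(\lambda_0/6)$, and it also holds for the Hellinger distance.*

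In particular, whenever $\epsilon\log(1/\lambda_0)\le1$,

$$\log H(\Gamma,\epsilon)=\log N(\Gamma,\sqrt\epsilon)+O(m^2)$$

with an absolute implied constant.

For a fixed curve, $\limsup_{\epsilon\to0}\log H/\log(1/\epsilon)$ is therefore half the upper box dimension of its range. Every nonconstant Lipschitz curve on $[0,1]$ has $H\asymp\epsilon^{-1/2}$. Further smoothness does not help, because a connected set of positive diameter has $N(\Gamma,r)\gtrsim1/r$.

Taking $\Gamma=\mathcal Q^m(\lambda_0)$ gives the worst case over kernels.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$, $\lambda_0\in(0,1)$, and $\epsilon\in(0,1]$,*

$$\Big(\frac{c(1-\lambda_0)^2}{\epsilon}\Big)^{d/2}\le H(\mathcal Q^m(\lambda_0),\epsilon)\le\Big(\frac{C}{\lambda_0^2\,\epsilon}\Big)^{d/2}.$$

The best worst-case error with $H$ components is thus of order $H^{-4/\{m(m-1)\}}$, with constants depending only on $\lambda_0$. One set of components attains this order for all kernels simultaneously.

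### 3.2 The Exact Constant

The total mass of the Jeffreys prior of the Gaussian copula family on $\Gamma$ is

$$J(\Gamma)=\int_\Gamma\det(R)^{-(m+1)/2}\det(R\circ R)^{1/2}\prod_{j<k}dR_{jk},$$

where $\circ$ is the entrywise product. As $\epsilon\to0$, this volume governs the number of components.

**Theorem 3.** *There are constants $\gamma_m,\gamma_m'\in(0,\infty)$, depending only on $m$, with*

$$\lim_{m\to\infty}\gamma_m=\lim_{m\to\infty}\gamma_m'=\frac1{\sqrt2\,(\pi e)^{3/2}},$$

*such that every compact convex $\Gamma\subset\mathcal Q^m$ of dimension $d$ satisfies*

$$J(\Gamma)(m\gamma_m)^{d/2}\le\liminf_{\epsilon\to0}\epsilon^{d/2}H(\Gamma,\epsilon)\le\limsup_{\epsilon\to0}\epsilon^{d/2}H^\circ(\Gamma,\epsilon)\le J(\Gamma)(m\gamma'_m)^{d/2}.$$

For $\Gamma=\mathcal Q^m(\lambda_0)$, the upper bound and Proposition 1 give Theorem 2 of Jeong and Jeong (2026), with the same hypotheses and the same constraint on the components, and add the value of $H$. The lower bound shows that its exponent is optimal for every $m$ and that its base is optimal as $m\to\infty$, even if the constraint is dropped.

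## 4. Discussion

Averaging neighboring components is much more efficient than selecting a nearby one. It halves the exponent of $1/\epsilon$, and in the worst case it reduces $\log H$ at a fixed small accuracy from order $m^2\log m$ to order $m^2$. The lower bounds show that neither gain can be improved.

The upper bounds apply to probit stick-breaking weights with the same $H$. Since the error bound is strict, the weights can be perturbed to be positive. The functions $f_h=\Phi^{-1}\{\pi_h/(1-\sum_{j<h}\pi_j)\}$, $h<H$, are then continuous and reproduce them.

Three limitations remain. Theorem 3 does not give the exact constant for a fixed $m$, and its limits are iterated. The nonasymptotic upper bounds lower the eigenvalue floor of the components by a factor of six. Finally, our characterization holds for each individual curve, but for kernels it is a worst case given the support, and a particular diffuse kernel may need far fewer components.

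---

# Supplement

## S1. Auxiliary Results

The letters $c,C$ denote positive absolute constants that may change between lines. Let $\phi_\Sigma$ be the $\mathrm N_m(0,\Sigma)$ density and $\phi$ the standard normal density. The substitution $u_k=\Phi(z_k)$ preserves $L^1$ and Hellinger distances, so we may replace $c_G(\cdot\,;R)$ by $\phi_R$. For densities $f,g$,

$$\|\sqrt f-\sqrt g\|_2^2\le\|f-g\|_1\le2\|\sqrt f-\sqrt g\|_2 .$$

The space $\mathbb S$ of symmetric $m\times m$ matrices carries the Frobenius inner product, which defines volume on its affine subspaces. Let $\mathcal V\subset\mathbb S$ be the $d$-dimensional subspace with zero diagonal, and put $\mathcal V_S=S^{-1/2}\mathcal VS^{-1/2}$. The volume $\omega_n$ of the Euclidean unit $n$-ball satisfies $n\omega_n^{2/n}\le2\pi e$ and $n\omega_n^{2/n}\to2\pi e$. In particular, $\omega_n\le(9/m)^n$ for $n\ge d$, since $d\ge m^2/4$.

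For $A\in\mathbb S$, let $D_A=\sum_{j,k}A_{jk}\partial_{z_j}\partial_{z_k}$. We use the identity of Plackett (1954), which follows by taking Fourier transforms:

$$\frac{d}{ds}\phi_{\Sigma+sA}=\frac12D_A\phi_{\Sigma+sA}.\tag{S1}$$

**Lemma S1.** *If $E_1,\dots,E_n\in\mathbb S$ are orthonormal and $\Sigma\succeq\lambda I$ with $\lambda>0$, then*

$$\int\Big(\sum_{i=1}^nD_{E_i}^2\phi_\Sigma\Big)^2\Big/\phi_\Sigma\le24n\lambda^{-4}.$$

*Proof.* Substitute $z=\Sigma^{1/2}y$. The integral becomes $\int\langle T,\nabla^4\phi_I\rangle^2/\phi_I$, where $T=\sum_i\mathsf LE_i\otimes\mathsf LE_i$ and $\mathsf LE=\Sigma^{-1/2}E\Sigma^{-1/2}$. By orthogonality of Hermite polynomials, this is $4!$ times the squared Euclidean norm of the symmetrization of $T$, and so is at most $24\|T\|^2$. Finally, $\|\mathsf L\|\le1/\lambda$ and $\|\sum_iE_i\otimes E_i\|^2=n$. ∎

**Lemma S2.** *Let $\mathcal W\subset\mathbb S$ be a subspace of dimension $n\ge d$, with orthonormal basis $E_1,\dots,E_n$ and operator-norm unit ball $O_{\mathcal W}$.*

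*(a) If the $\xi_i$ are independent and centered, each with values in an interval of length $\delta$, then $\mathbb E\|\sum_i\xi_iE_i\|_{\rm op}^4\le Cm^2\delta^4$.*

*(b) We have $\operatorname{vol}(O_{\mathcal W})\ge(6\sqrt m)^{-n}$. A Frobenius ball of radius $b\eta\sqrt m$ in $\mathcal W$ can be partitioned into at most $\{54(4b+1)\}^n$ sets of operator-norm diameter at most $\eta$.*

*(c) If $\Gamma\subset\mathcal Q^m(\lambda_0)$ and $0<r\le1$, then $N(\Gamma,r)\le\{240/(\lambda_0r)\}^d$.*

*(d) For $x,\eta\in(0,1]$, the set $\{L\succeq0:\operatorname{rank}L\le xm,\ \operatorname{tr}L\le m\}$ can be partitioned into at most $\exp[Cm^2x\log\{e/(x\eta)\}]$ sets of operator-norm diameter at most $\eta$.*

*Proof.* (a) For a unit vector $u$, we have $\sum_i(u^\top E_iu)^2\le\|uu^\top\|_F^2=1$. The unit sphere has a $1/4$-net of size at most $9^m$, and $\|A\|_{\rm op}\le2\max_u|u^\top Au|$ over this net. Hoeffding's inequality gives

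$$\Pr\Big\{\Big\|\sum_i\xi_iE_i\Big\|_{\rm op}>s\Big\}\le2\cdot9^me^{-s^2/(2\delta^2)}.$$

Integrating this tail bound proves (a).

(b) Take the $\xi_i$ uniform on $[-\delta/2,\delta/2]$ with $\delta=1/(3\sqrt m)$, and take $s=1$. The probability above is below $1/2$, so $\operatorname{vol}(O_{\mathcal W})\ge\delta^n/2\ge(6\sqrt m)^{-n}$.

For the partition, scale so that $\eta=1$. Take a maximal subset of the ball whose points are more than $1/2$ apart in operator norm. The translates of $O_{\mathcal W}/4$ by these points are disjoint and lie in a Frobenius ball of radius $(b+1/4)\sqrt m$. Comparing volumes bounds their number by $\{54(4b+1)\}^n$. Assign each point of the ball to a nearest selected point.

(c) Let $\mathcal E$ be the closure of $\mathcal Q^m$. Given a nonsingular leading $k\times k$ block $R_{(k)}$, the next column above the diagonal lies in an ellipsoid of volume $\omega_k\det(R_{(k)})^{1/2}\le\omega_k$. Integrating $e^{-m|y|^2/2}$ over the unit $k$-ball shows that $\omega_k\le e^{m/2}(2\pi/m)^{k/2}$. Hence

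$$\operatorname{vol}(\mathcal E)\le2^{d/2}\prod_{k<m}\omega_k\le(4\pi e^2/m)^{d/2}\le(10/\sqrt m)^d .$$

Since $O_{\mathcal V}\subset\mathcal E-I$ and $\mathcal E$ is convex, $\mathcal E+O_{\mathcal V}\subset I+2(\mathcal E-I)$. By (b), a maximal subset of $\Gamma$ with operator-norm distances above $\lambda_0r$ has at most $\{4/(\lambda_0r)\}^d60^d$ points. It is an $r$-net for $\varrho$, because $\varrho(R,S)\le\|R-S\|_{\rm op}/\lambda_0$ on $\mathcal Q^m(\lambda_0)$.

(d) The $j$th largest eigenvalue of $L$ is at most $m/j$. For each power of two $k\le xm$, group the eigenvalues with indices $k\le j<2k$. Padding with zeros, we obtain $L=\sum_kG_kG_k^\top$ with $G_k\in\mathbb R^{m\times k}$ and $\|G_k\|_{\rm op}\le\sqrt{m/k}$.

Put $\eta_k=\eta k^2/(4m^2)$. By volume comparison, the ball containing $G_k$ splits into at most $(1+4/\eta_k)^{mk}$ sets of diameter at most $\eta_k\sqrt{m/k}$. Within one such set, $G_kG_k^\top$ varies by at most $2\eta_km/k=\eta k/(2m)$. These bounds sum to at most $\eta$. The logarithm of the number of combinations is at most

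$$\sum_kmk\log\frac{17m^2}{\eta k^2}\le Cm^2x\log\frac e{x\eta}.\qquad∎$$

The next lemma is the basis of all our lower bounds. It shows that a mixture close to $\phi_R$ must contain a component near $R$, whatever its other components are.

**Lemma S3.** *There is a function $\Psi_m$ such that, for all $R,R_h\in\mathcal Q^m$ and all probability vectors $w$,*

$$\Big\|\phi_R-\sum_hw_h\phi_{R_h}\Big\|_1\ge\sum_hw_h\Psi_m(R^{-1/2}R_hR^{-1/2}-I).$$

*For an absolute constant $c_0\in(0,1]$, it satisfies*

$$\Psi_m(\Delta)\ge c_0\min\{1,\|\Delta\|_F^2/m\}.\tag{S2}$$

*For fixed $m$, as $\Delta\to0$,*

$$\Psi_m(\Delta)\ge\{1+o(1)\}\,\kappa_m\|\Delta\|_F^2/(m+2),\tag{S3}$$

*where $\kappa_m>0$ and $\lim_m\kappa_m=\kappa:=2\phi(1)=\sqrt{2/(\pi e)}$.*

*Proof.* Put $\sigma=\sqrt{2/m}$. The variable $X=\sigma^{-1}\log(\chi^2_m/m)$ has density

$$f_m(x)=f_m(0)\exp\{-\sigma^{-2}(e^{\sigma x}-1-\sigma x)\},$$

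which is strictly log-concave with mode zero. By Stirling's formula, $f_m\to\phi$ and $f_m'\to\phi'$ locally uniformly. Let $x_m<0$ solve $f_m(x_m)=f_m(1)$, so that $x_m\to-1$. Define $q_m(v)=\Pr\{X+v\in[x_m,1]\}$. Then

$$q_m'(v)=f_m(x_m-v)-f_m(1-v).$$

The ratio of the two terms is strictly decreasing in $v$ and equals one at zero. Thus $q_m$ increases on $(-\infty,0]$ and decreases on $[0,\infty)$.

Set $\kappa_m=-q_m''(0)=f_m'(x_m)-f_m'(1)$. Then $\kappa_m>0$ and $\kappa_m\to\kappa$. Since $q_m''$ converges locally uniformly, there is a fixed neighborhood of zero on which $q_m''\le-c$ for all $m\ge2$. Together with monotonicity, this gives

$$q_m(0)-q_m(v)\ge c\min\{1,v^2\},\qquad v\in\mathbb R.\tag{S4}$$

Let $z\sim\mathrm N(0,S)$ and $\Delta=R^{-1/2}SR^{-1/2}-I$. By the polar decomposition of a standard Gaussian vector, $z^\top R^{-1}z$ has the law of $\chi_m^2(1+W)$. Here $W=\theta^\top\Delta\theta$, with $\theta$ uniform on the sphere and independent of $\chi_m^2$. Therefore the event

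$$\big\{z:\ \sigma^{-1}\log(z^\top R^{-1}z/m)\in[x_m,1]\big\}$$

has probability $\mathbb Eq_m\{\sigma^{-1}\log(1+W)\}$ under $\phi_S$, and $q_m(0)$ under $\phi_R$. The event does not depend on $S$, so the first assertion holds with

$$\Psi_m(\Delta)=2\,\mathbb E\big[q_m(0)-q_m\{\sigma^{-1}\log(1+W)\}\big].$$

For $g\sim\mathrm N(0,I)$, we have $\mathbb E(g^\top\Delta g)^k=\mathbb E|g|^{2k}\,\mathbb EW^k$. Hence

$$\mathbb EW^2=\frac{2\|\Delta\|_F^2+(\operatorname{tr}\Delta)^2}{m(m+2)}.\tag{S5}$$

Gaussian hypercontractivity gives $\mathbb EP^4\le81(\mathbb EP^2)^2$ for every polynomial $P$ in $g$ of degree at most two (Janson, 1997, Chapter 5). As $\mathbb E|g|^8\ge(\mathbb E|g|^4)^2$, it follows that $\mathbb EW^4\le81(\mathbb EW^2)^2$. For $\Delta\neq0$, the Paley–Zygmund inequality then yields $\Pr\{W^2\ge\mathbb EW^2/2\}\ge1/324$. Using (S4) and $|\log(1+W)|\ge(\log2)\min\{1,|W|\}$, we get

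$$\Psi_m(\Delta)\ge c\,\mathbb E\min\{1,mW^2\}\ge c\min\{1,m\mathbb EW^2\}.$$

With (S5), this proves (S2). Since $|W|\le\|\Delta\|_F$, Taylor expansion gives $\Psi_m(\Delta)=\{1+o(1)\}\kappa_m(m/2)\mathbb EW^2$, which proves (S3). ∎

**Lemma S4.** *There is a periodic set $\mathcal X\subset\mathbb R^d$, with at most $C_1d^4/\omega_d$ points per unit volume for an absolute constant $C_1$, having the following property. For each $x\in\mathbb R^d$ and $M\succeq0$ with $\operatorname{tr}M\le d$, some $y\in\mathcal X$ satisfies*

$$(y-x)^\top M(y-x)\le1+1/d,\qquad|y-x|^2\le d+1.$$

*Proof.* It suffices that $\mathcal X$ meet the ellipsoid

$$\{y:(y-x)^\top(M+I/d)(y-x)\le1+1/d\}.$$

Its volume is at least $\omega_d$ by the arithmetic–geometric mean inequality, and its diameter is at most $\ell=2\sqrt{d+1}$. It therefore lies in a translate of $Q=[0,(d+1)\ell]^d$ by a vector of $d\ell\mathbb Z^d$.

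We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Matoušek, 2002, Chapter 10). It states that, for a probability measure, a class of measurable sets of VC dimension at most $v$, and $p\le1/2$, some set of at most $Cvp^{-1}\log(1/p)$ points meets every member of measure at least $p$.

Ellipsoids are sublevel sets of quadratic polynomials, so we may take $v=(d+1)(d+2)/2$. Use the uniform measure on $Q$ and $p=\omega_d/\operatorname{vol}(Q)\le1/2$. Since $\omega_d\ge(2/\sqrt d)^d$, we have $\log(1/p)\le Cd^2$. Repeating the resulting net along $d\ell\mathbb Z^d$ gives at most $Cd^4(1+1/d)^d/\omega_d$ points per unit volume. ∎

## S2. Proofs

### Proof of Proposition 1

The map $R\mapsto\phi_R$ is continuous into $L^1$. Weights satisfying (2) at one point of $\Gamma$ therefore do so on an open neighborhood. Cover $\Gamma$ by finitely many such neighborhoods, and add $\mathcal Q^m\setminus\Gamma$ with arbitrary weights. A subordinate partition of unity combines these into a continuous map $w$ from $\mathcal Q^m$ to the simplex. By convexity and compactness,

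$$\max_{R\in\Gamma}\Big\|\phi_R-\sum_hw_h(R)\phi_{R_h}\Big\|_1<\epsilon.$$

Off $\Gamma$, the error is at most two. Following Jeong and Jeong (2026), set $\pi_h(t)=\int w_h(R)K(t,dR)$. These weights are continuous by the weak-Feller property, and the triangle inequality gives the bound. The converse is immediate from (2). ∎

### Proof of Theorem 1

Write $r=\sqrt\epsilon$.

**Upper bound.** It suffices to give, for each $S\in\Gamma$, at most $C^d$ components that serve all $R\in\mathcal Q^m$ with $\varrho(R,S)\le r$.

*Step 1: The components.* Let $E_1,\dots,E_d$ be an orthonormal basis of $\mathcal V_S$. Put $\delta=ar/\sqrt m$, where $a\in(0,1]$ is an absolute constant chosen below. Define

$$\Lambda=\Big\{B\in I+\sum_i\delta\mathbb ZE_i:\ B\succeq I/6,\ \|B-I\|_F\le3r\sqrt m\Big\}.$$

For $B\in\Lambda$, the matrix $S^{1/2}BS^{1/2}$ has unit diagonal and belongs to $\mathcal Q^m(\lambda_0/6)$. These are our components. A lattice cell has diameter $\delta\sqrt d\le r\sqrt m$, so

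$$|\Lambda|\le\omega_d(4r\sqrt m/\delta)^d\le(36/a)^d.$$

Fix $R$ and put $B_0=S^{-1/2}RS^{-1/2}=I+\sum_ib_iE_i$. Then $B_0\succeq I/3$ and $\|B_0-I\|_{\rm op}\le e^r-1\le2r$. After a linear change of variables, our task is to approximate $\phi_{B_0}$ by a mixture of the $\phi_B$, $B\in\Lambda$.

*Step 2: The weights.* Let $\xi_i(s)$ be independent Brownian motions started at $b_i$, each stopped at the time $\tau_i$ when it first hits $\delta\mathbb Z$. From any starting point, $\mathbb E\tau_i\le\delta^2/4$. Markov's inequality and the Markov property give

$$\Pr(\tau_i>s)\le2^{-\lfloor2s/\delta^2\rfloor}.\tag{S6}$$

The process $B_s=I+\sum_i\xi_i(s)E_i$ is a bounded martingale. Let $\tau=\inf\{s:\|B_s-B_0\|_{\rm op}\ge1/6\}$, so that $B_{s\wedge\tau}\succeq I/6$. By Doob's maximal inequality and Lemma S2(a),

$$\Pr(\tau<\infty)\le6^4\,\mathbb E\|B_\infty-B_0\|_{\rm op}^4\le Cm^2\delta^4.\tag{S7}$$

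Set $B^*=B_\infty$ if $\tau=\infty$, and $B^*=I$ otherwise. Since $\|B_\infty-I\|_F\le2r\sqrt m+\delta\sqrt d$, we always have $B^*\in\Lambda$. Our mixture is $\mathbb E\phi_{B^*}$.

*Step 3: The error.* Let $p_s=\mathbb E\phi_{B_{s\wedge\tau}}$. The stopped process stays in a compact set of positive definite matrices. Itô's formula and (S1) therefore show that $s\mapsto p_s(z)$ is absolutely continuous, with

$$\dot p_s=\frac18\,\mathbb E\Big[\mathbf 1\{s<\tau\}\sum_{i:\tau_i>s}D_{E_i}^2\phi_{B_s}\Big].$$

At each $z$, apply $(\mathbb EU)^2\le\mathbb E(U^2/Y)\,\mathbb EY$ with $Y=\phi_{B_{s\wedge\tau}}(z)$. Then integrate over $z$ and use Lemma S1 with $\lambda=1/6$. This gives

$$\int\frac{\dot p_s^2}{p_s}\le C\sum_{i=1}^d\Pr(\tau_i>s).$$

By Minkowski's integral inequality and (S6),

$$\|\sqrt{p_\infty}-\sqrt{p_0}\|_2\le\frac12\int_0^\infty\Big(\int\frac{\dot p_s^2}{p_s}\Big)^{1/2}ds\le C\sqrt d\,\delta^2.$$

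Also $\|\mathbb E\phi_{B^*}-p_\infty\|_1\le2\Pr(\tau<\infty)$. Combining these bounds with (S7), we obtain

$$\big\|\sqrt{\mathbb E\phi_{B^*}}-\sqrt{\phi_{B_0}}\big\|_2\le Cm\delta^2=Ca^2\epsilon.$$

Choose $a$ so that this is at most $\epsilon/4$. The $L^1$ error is then at most $\epsilon/2$.

**Lower bound.** If $\epsilon>c_0/4$, Lemma S2(c) shows that the claimed lower bound is at most one for large $C$. We may therefore assume $x:=4\epsilon/c_0\le1$.

Suppose $R_1,\dots,R_H$ satisfy (2). By Lemma S3, $\Gamma$ is covered by the $H$ sets

$$\Gamma_S=\{R\in\Gamma:\|R^{-1/2}SR^{-1/2}-I\|_F^2\le m\epsilon/c_0\},\qquad S\in\{R_1,\dots,R_H\}.$$

We partition each $\Gamma_S$ into sets of Thompson diameter at most $r$.

For $R\in\Gamma_S$, the matrix $A=S^{1/2}R^{-1}S^{1/2}$ has the same eigenvalues as $R^{-1/2}SR^{-1/2}$. Hence $\|A-I\|_F^2\le m\epsilon/c_0$, and at most $xm$ eigenvalues of $A$ are below $1/2$. Raise these eigenvalues to $1/2$ to obtain $\bar A$, and write

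$$R=\bar R+L,\qquad\bar R=S^{1/2}\bar A^{-1}S^{1/2}.$$

Then $\bar A\succeq I/2$ and $\|\bar A-I\|_F\le r\sqrt{m/c_0}$. Moreover $0\preceq L\preceq R$, so $\operatorname{tr}L\le m$, and $\operatorname{rank}L\le xm$.

By Lemma S2(b) with $\mathcal W=\mathbb S$, whose dimension is at most $3d$, the possible $\bar A$ fall into at most $C^d$ classes of operator-norm diameter at most $r/4$. By Lemma S2(d), the possible $L$ fall into at most

$$\exp\big[Cm^2x\log\{2e/(x\lambda_0r)\}\big]\le\big(C\lambda_0^{-C\epsilon}\big)^d$$

classes of diameter at most $\lambda_0r/2$. If $xm<1$, then $L=0$ and one class suffices.

Suppose $R$ and $R'$ share both classes. Then $\bar A\preceq(1+r/2)\bar A'$, and so $\bar R'\preceq(1+r/2)\bar R$. It follows that

$$R'\preceq(1+r/2)\bar R+L+(\lambda_0r/2)I\preceq(1+r)R.$$

By symmetry, $\varrho(R,R')\le r$. Thus $N(\Gamma,r)\le H(C\lambda_0^{-C\epsilon})^d$, and $N(\Gamma,r)\le HC^d$ when $\epsilon<c_0/(4m)$. ∎

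### Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma S2(c).

For the lower bound, let $b=(1-\lambda_0)/2$ and $\Gamma_0=I+bO_{\mathcal V}$. Then $\Gamma_0\subset\mathcal Q^m(\lambda_0)\cap\mathcal Q^m(1/2)$. If $R,S\in\Gamma_0$ and $\varrho(R,S)\le r\le1$, then $\|R-S\|_{\rm op}\le(e^r-1)\|S\|_{\rm op}\le3r$. Comparing volumes gives $N(\Gamma_0,r)\ge\{b/(3r)\}^d$. Apply Theorem 1 to $\Gamma_0$ with eigenvalue floor $1/2$, and use $H(\mathcal Q^m(\lambda_0),\epsilon)\ge H(\Gamma_0,\epsilon)$. ∎

The same set justifies the comparisons in Section 1. By Lemma S2(b), any cover of $\Gamma_0$ by Frobenius balls of radius $\delta$ has at least $\{b\sqrt m/(54\delta)\}^d$ members.

### Proof of Theorem 3

Fix $m$ and $\Gamma$. The $O$ and $o$ terms below may depend on both. On the affine space $I+\mathcal V$, consider the Riemannian metric $|A|_R=\|R^{-1/2}AR^{-1/2}\|_F$ at positive definite $R$.

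The operator $A\mapsto R^{-1}AR^{-1}$ on $\mathbb S$ has determinant $\det(R)^{-(m+1)}$. The compression of its inverse to the diagonal matrices is $R\circ R$. By Jacobi's complementary minor identity, its compression to $\mathcal V$ has determinant $\det(R)^{-(m+1)}\det(R\circ R)$. Frobenius volume is $2^{d/2}\prod_{j<k}dR_{jk}$, so $\Gamma$ has Riemannian volume $2^{d/2}J(\Gamma)$.

**Lower bound.** Suppose (2) holds. By Lemma S3, each $R\in\Gamma$ has a component $S$ with $\Psi_m(R^{-1/2}SR^{-1/2}-I)<\epsilon$. By (S2), $|S-R|_R\to0$ uniformly as $\epsilon\to0$. Then (S3) gives

$$|S-R|_R^2\le\{1+o(1)\}(m+2)\epsilon/\kappa_m .$$

The metric is uniformly continuous near $\Gamma$. For a given $S$, the set of such $R$ therefore has Riemannian volume at most $\{1+o(1)\}\omega_d\{(m+2)\epsilon/\kappa_m\}^{d/2}$, uniformly in $S$. These $H$ sets cover $\Gamma$, which proves the lower bound with

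$$\gamma_m=\frac{2\kappa_m}{m(m+2)\,\omega_d^{2/d}}\longrightarrow\frac{\kappa}{2\pi e}=\frac1{\sqrt2\,(\pi e)^{3/2}}.$$

**Upper bound.**

*Step 1: Duality.* For $\|g\|_\infty\le1$, put $F_g(R)=\int g\,\phi_R$. By the Hahn–Banach theorem,

$$\min_w\Big\|\phi_R-\sum_hw_h\phi_{R_h}\Big\|_1=\sup_{\|g\|_\infty\le1}\Big\{F_g(R)-\max_hF_g(R_h)\Big\}.\tag{S8}$$

Let $R_*$ maximize $F_g$ on $\Gamma$. It suffices to bound $F_g(R_*)-\max_hF_g(R_h)$ uniformly in $g$. By (S1), the derivatives of $F_g$ up to order three are bounded on $\Gamma$, uniformly in $g$. Gradients, Hessians, and boundaries are taken within $I+\mathcal V$.

*Step 2: The trace of the Hessian.* Let $E_1,\dots,E_d$ be an orthonormal basis of $\mathcal V_R$. By (S1) and a change of variables, the trace of the Hessian of $F_g$ at $R$, relative to $|\cdot|_R$, is at most $\frac14\|\sum_{i\le d}D_{E_i}^2\phi_I\|_1$ in absolute value.

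Add $m$ matrices to obtain an orthonormal basis of $\mathbb S$. By Parseval's identity, the full sum $\sum_iD_{E_i}^2$ is the square of the Laplacian. It maps $\phi_I$ to $\{(|z|^2-m-2)^2-2(m+2)\}\phi_I$. By Lemma S1 and the Cauchy–Schwarz inequality, the added terms have total $L^1$ norm at most $\sqrt{24m}$. The trace is therefore bounded in absolute value by

$$\beta_m=\tfrac14\Big\{\mathbb E\big|(\chi_m^2-m-2)^2-2(m+2)\big|+\sqrt{24m}\Big\}.$$

The variables $(\chi_m^2-m)/\sqrt{2m}$ have bounded fourth moments and converge in law to $Z\sim\mathrm N(0,1)$. Hence $\beta_m/m\to\frac12\mathbb E|Z^2-1|=\kappa$.

*Step 3: The components.* Fix a small $\eta>0$ and let $r\to0$. Split $\Gamma$ into finitely many convex pieces $\Gamma_j$, with points $S_j\in\Gamma_j$, so that $|\cdot|_R$ and $|\cdot|_{S_j}$ agree within a factor $1+\eta$ for $R\in\Gamma_j$. For each $j$, identify $(I+\mathcal V,|\cdot|_{S_j})$ with Euclidean $\mathbb R^d$. With $\mathcal X$ from Lemma S4, select the points of $r\mathcal X\cap\Gamma$ within distance $r\sqrt{d+1}$ of $\Gamma_j$. The total number selected is at most

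$$\{1+o(1)\}(1+\eta)^d\,\frac{C_1d^4}{\omega_dr^d}\,2^{d/2}J(\Gamma).\tag{S9}$$

For the boundary, use Frobenius distance and let $P$ be the metric projection onto $\Gamma$. Consider

$$\mathcal Y_1=\{Y\in I+\mathcal V:\operatorname{dist}(Y,\Gamma)=1\},\qquad\mathcal Y_2=\{R\in\Gamma:\operatorname{dist}(R,\partial\Gamma)\le mr\sqrt{d+1}\}.$$

The first set is the boundary of a convex body, and the second is an $O(r)$-layer along one. For fixed $\eta$, each thus contains an $\eta r$-net of size $O(r^{1-d})$. Add the images of both nets under $P$. This leaves (S9) unchanged, and all components lie in $\Gamma$.

*Step 4: The error.* There are three cases.

(i) Suppose the gradient at $R_*$ is nonzero, and let $U$ be its Frobenius unit direction. Since $R_*$ is a maximizer, $U$ is an outer normal. Thus $R_*+U\in\mathcal Y_1$ and $P(R_*+U)=R_*$. Choose a net point $Y$ within $\eta r$ of $R_*+U$, and put $S=P(Y)$ and $U'=Y-S$. The projection is nonexpansive, so $\|S-R_*\|_F\le\eta r$ and $\|U-U'\|_F\le2\eta r$. As $\langle U',R_*-S\rangle\le0$, we get

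$$\langle U,R_*-S\rangle\le\langle U-U',R_*-S\rangle\le2\eta^2r^2.$$

Taylor's theorem gives $F_g(R_*)-F_g(S)\le C_\Gamma\eta^2r^2$, where $C_\Gamma$ depends only on $m$ and $\Gamma$.

(ii) Suppose the gradient vanishes and $R_*\in\mathcal Y_2$. Some component is within $\eta r$ of $R_*$, and the same bound holds.

(iii) Otherwise $R_*\notin\mathcal Y_2$ is an interior maximizer, and the negative Hessian $M$ at $R_*$ is positive semidefinite. If $R_*\in\Gamma_j$, Step 2 bounds its trace relative to $|\cdot|_{S_j}$ by $(1+\eta)^2\beta_m$. Lemma S4 provides $S\in r\mathcal X$ with

$$M[S-R_*,S-R_*]\le(1+\eta)^2(1+1/d)\beta_mr^2/d,\qquad|S-R_*|_{S_j}\le r\sqrt{d+1}.$$

Since $\|S_j\|_{\rm op}\le m$, we have $\|S-R_*\|_F\le mr\sqrt{d+1}$. Hence $S\in\Gamma$, and $S$ was selected in Step 3. Taylor's theorem gives

$$F_g(R_*)-F_g(S)\le(1+\eta)^2(1+1/d)\frac{\beta_mr^2}{2d}+O(r^3).$$

Now take $\eta$ small enough that $C_\Gamma\eta^2\le\beta_m/(2d)$, and define $r$ by

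$$\epsilon=(1+\eta)^3(1+1/d)\frac{\beta_mr^2}{2d}.$$

For small $\epsilon$, the three cases and (S8) show that (2) holds. Substituting $r$ into (S9), and letting $\epsilon\to0$ and then $\eta\to0$, proves the upper bound with

$$\gamma_m'=\frac{(C_1d^4)^{2/d}(1+1/d)\,\beta_m}{m\,d\,\omega_d^{2/d}}\longrightarrow\frac\kappa{2\pi e}=\frac1{\sqrt2\,(\pi e)^{3/2}}.\qquad∎$$
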